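# A Square-Root Barrier for Detecting Exchangeable Factors with Buckets

Claude

*Autonomous unpublished manuscript*

## Abstract

Two factors with $n$ arguments are exchangeable if their tables coincide after a permutation of the arguments. The DEFT algorithm discards permutations by comparing buckets, and we ask how much this idea can save in the worst case. We consider all searches that match one argument at a time and prune only by comparing buckets, which may be refined by everything matched or deduced so far and by $k$ further arguments. For $n\ge 64$ and $1\le k\le n/4$, we construct two Boolean factors without symmetries on which every such search has at least $\sqrt{n!}/n^{k+\log n}$ nodes. Conversely, for every fixed range size $q$ and $k\ge\sqrt n\log^3 n$, we prove that $2^{O(n)}(n!)^{1-1/q}$ nodes suffice. Hence, for Boolean factors and $\sqrt n\log^3 n\le k\le n/\log n$, the best worst-case search size is $\sqrt{n!}$, up to a factor polynomial in the table size.

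## 1 Introduction

Lifted inference saves work by treating indistinguishable parts of a probabilistic model as one (Poole 2003). To find such parts in a factor graph, colour passing (Kersting, Ahmadi, and Natarajan 2009) needs to know which factors encode the same function. Since argument lists come in arbitrary order, this requires testing whether two tables agree under one of $n!$ permutations. A natural shortcut is to group the rows into *buckets* according to how often each value occurs, and to compare the potentials bucket by bucket. We study the limits of this shortcut.

Luttermann et al. (2024) use buckets as a filter before trying all permutations. Luttermann, Machemer, and Gehrke (2024) introduce the *detection of exchangeable factors* (DEFT) algorithm, which also uses buckets to restrict where each argument can be moved. They bound the number of table comparisons by a degree of freedom, which is small if few potentials repeat and can reach $n!$ otherwise. Related counts serve as signatures for Boolean matching (Abdollahi and Pedram 2005) and for refining truth tables (Thornton 2026), and Mohnke, Molitor, and Malik (2002) examine variables that signatures fail to identify. The strongest lower bound we know for searches of this kind is due to Neuen and Schweitzer (2018), who show that individualisation-refinement needs $2^{\Omega(n)}$ nodes on graphs with $n$ vertices. For a factor, whose table has at least $2^n$ rows, such a bound still permits a search of polynomial size. Indeed, the group-theoretic algorithm of Luks (1999) tests truth tables for equivalence under permutation in time polynomial in their size.

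We show that buckets cannot match this guarantee as long as the search branches on single arguments. We define *bucket searches of order $k$*, which include DEFT for $k=1$ and may spend unlimited time on choosing arguments and evaluating buckets. For $k=o(n)$, every such search needs $(n!)^{1/2-o(1)}$ nodes on an explicit pair of factors (Theorem 1). For a Boolean table with $N$ rows, this is $N^{\Omega(\log\log N)}$. The construction also gives hypergraphs on which individualising vertices and refining by colour passing takes $(n!)^{1/2-o(1)}$ nodes (Corollary 1). We then prove that the exponent $1/2$ is exact for Boolean factors once $k\ge\sqrt n\log^3 n$ (Theorem 2). Both bounds count search nodes, and the lower bound concerns the method rather than the problem.

Section 2 fixes the notation. Section 3 defines bucket searches and proves the lower bound, and Section 4 proves the upper bound. Three auxiliary proofs appear in the appendix.

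## 2 Background

As in the analysis of DEFT, all arguments have a common range $\mathcal V$, whose size we denote by $q\ge2$. We identify arguments with their *positions* in $[n]=\{1,\dots,n\}$. A *row* is an element $x\in\mathcal V^n$, and a *factor* maps each row to a positive number, its *potential*. A permutation $\pi$ of $[n]$ acts on rows by $(\pi x)_{\pi(i)}=x_i$. Logarithms are to base two.

**Definition 1 (Exchangeable Factors).** A *witness* for $(\phi_1,\phi_2)$ is a permutation $\pi$ with $\phi_1(x)=\phi_2(\pi x)$ for all rows $x$. The factors are *exchangeable* if a witness exists. An *automorphism* of $\phi$ is a witness for $(\phi,\phi)$.

We need buckets relative to an arbitrary partition $\mathcal P$ of $[n]$ into *cells*. For $K\subseteq[n]$, let $\mathcal P^K$ be the partition obtained by moving each position of $K$ into a cell of its own.

**Definition 2 (Bucket).** Two rows are in the same *$\mathcal P$-bucket* if every value occurs equally often in both rows within every cell of $\mathcal P$. For a bucket $b$, let $\phi(b)$ be the multiset of potentials of its rows. A permutation $\pi$ *passes* $\mathcal P$ for $(\phi_1,\phi_2)$ if $\phi_1(b)=\phi_2(\pi b)$ for all $\mathcal P$-buckets $b$. It *$k$-passes* $\mathcal P$ if it passes $\mathcal P^K$ for all $K$ with $|K|\le k$.

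**Example 1.** The partition $\{[n]\}$ gives the buckets used by DEFT. For $\mathcal P=\{\{1\},\{2,3\}\}$, the rows $(1,0,1)$ and $(1,1,0)$ form a bucket. Passing the partition into singletons is the same as being a witness.

**Proposition 1.** *Let $k\ge0$.*

*(a) A permutation that $k$-passes a partition also $k$-passes every coarser partition. A witness $k$-passes every partition.*

*(b) Let $\pi$ $k$-pass $\mathcal P$ for $(\phi_1,\phi_2)$. Then $\pi^{-1}$ $k$-passes $\pi\mathcal P$ for $(\phi_2,\phi_1)$. If $\pi'$ $k$-passes $\pi\mathcal P$ for $(\phi_2,\phi_3)$, then $\pi'\pi$ $k$-passes $\mathcal P$ for $(\phi_1,\phi_3)$.*

*Proof.* Each bucket of a coarser partition is a disjoint union of buckets of the finer one, which gives (a). For (b), note that $\pi$ maps the $\mathcal P^K$-buckets bijectively to the $(\pi\mathcal P)^{\pi K}$-buckets. ∎

## 3 Limits of Detecting Exchangeable Factors Using Buckets

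### 3.1 Bucket Searches

A search may compare the buckets of any partition for which it has determined the corresponding cells in the other factor. It may also look ahead by $k$ positions.

**Definition 3 (Filter Step).** A *node* is an injective map $\rho\colon S\to[n]$ with $S\subseteq[n]$. It matches positions of $\phi_1$ with positions of $\phi_2$. Its *candidates* are initially all permutations extending $\rho$. A partition is *known* if all current candidates agree on the image of each of its cells. A *filter step of order $k$* selects a known partition and deletes all candidates that do not $k$-pass it. The node is *closed* if some sequence of filter steps deletes all candidates, and *open* otherwise.

**Definition 4 (Bucket Search).** A *bucket search of order $k$* is a tree of nodes whose root is the empty map. Each inner node selects an unmatched position of either factor and has one child for every way of matching it. The search may accept when a table comparison confirms a candidate. It may reject only when all leaves are closed under filter steps of order $k$.

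Witnesses are never deleted, so the answer is always correct. A child can repeat the filter steps of its parent, so nothing is lost by resetting the candidates at each node.

**Example 2.** DEFT forbids matching position $j$ of $\phi_1$ with position $i$ of $\phi_2$ only if, within some bucket, a combination of a potential and a value occurs at $i$ but not at $j$. Every permutation mapping $j$ to $i$ then fails $\{[n]\}^{\{j\}}$. DEFT enumerates the remaining permutations one position at a time. It is therefore a bucket search of order one.

**Example 3.** *Colour passing between rows and positions* starts with an individual colour for each matched pair of positions and a common colour for all others. A row is coloured by its potential and the multiset of pairs (colour of $i$, $x_i$). A position $i$ is then recoloured by its old colour and the multiset of pairs (colour of $x$, $x_i$). If all candidates preserve the current colours, then the partition $\mathcal P$ into colour classes is known, and every candidate that $1$-passes $\mathcal P$ preserves the new colours. Thus, filter steps of order one simulate this procedure. They also simulate colour refinement on the incidence graph of a hypergraph.

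Similarly, a filter step of order $k$ compares all cofactor signatures of order at most $k$, that is, the numbers of ones in the subtables obtained by fixing at most $k$ inputs.

### 3.2 A Pair of Hard Factors

**Theorem 1.** *Let $q\ge2$ and $n\ge64$. There are two non-exchangeable factors with $n$ arguments, two distinct potentials, and no non-trivial automorphisms such that, for $1\le k\le n/4$, every bucket search of order $k$ has at least*
$$\frac{\sqrt{n!}}{n^{k+\log n}}$$
*open nodes.*

We encode bits by pairs of positions and hide information behind a parity, as in the gadgets of Cai, Fürer, and Immerman (1992). The particular function, in which an address selects one of several long parities, is an instance of the resilient functions of Camion et al. (1991).

Choose $\ell\in\{\lceil\log n\rceil,\lceil\log n\rceil+1\}$ such that $r=(n-\ell)/2$ is an integer. Then $2^\ell\ge r+2$, $r>\ell$, and $r-2\ge n/4$. Divide the positions into *address positions* $a_1,\dots,a_\ell$ and *pairs* $P_j=\{d_j^0,d_j^1\}$ for $j\in[r]$. Fix two values $0,1\in\mathcal V$, and identify a row in $\{0,1\}^n$ with the set of its ones. We use two kinds of such rows.

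- The *markers* are the sets $\{a_1,\dots,a_i\}$ for $i\in[\ell]$ and the pairs $P_1,\dots,P_r$.
- A row $x$ is *proper* if it contains exactly one position $d_j^{u_j}$ of each pair. It then has *data* $u\in\{0,1\}^r$ and *address* $\alpha=\sum_{a_i\in x}2^{i-1}$.

For a proper row, define modulo two
$$f_1(x)=\sum_{j\in[r],\ j\ne\alpha}u_j,\qquad f_2(x)=\begin{cases}f_1(x)+1&\text{if }\alpha=0,\\ f_1(x)&\text{otherwise.}\end{cases}$$
For $s\in\{1,2\}$, the factor $\phi_s$ has potential $2$ on the markers and on the proper rows with $f_s(x)=1$. All other rows have potential $1$.

Let $W$ be the group of all permutations that fix every address position and map pairs to pairs. It has $2^r r!$ elements, and it preserves markers, proper rows, and addresses.

**Proposition 2.** *The factors $\phi_1$ and $\phi_2$ are not exchangeable, and neither has a non-trivial automorphism.*

*Proof.* Let $\pi$ be a witness for $(\phi_s,\phi_t)$ with $s,t\in\{1,2\}$. Markers have at most $\ell$ elements and proper rows have at least $r>\ell$, so $\pi$ permutes the markers. It fixes $\{a_1\}$, the only marker of size one. The markers containing $a_1$ have distinct sizes, so $\pi$ fixes all address positions and lies in $W$.

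Among the proper rows with address $j\in[r]$, the potential depends on every data bit except $u_j$. Hence $\pi P_j=P_j$. Let $e_j=1$ if $\pi$ swaps the two positions of $P_j$, and $e_j=0$ otherwise. Modulo two, address $r+1$ gives $\sum_i e_i=0$, and address $j$ gives $\sum_{i\ne j}e_i=0$. Thus $\pi$ is the identity. As $\phi_1\ne\phi_2$, both claims follow. ∎

Nevertheless, every member of $W$ looks like a witness until almost all pairs are matched. Call a node *regular* if it extends to a member of $W$. A node *touches* a pair if its domain meets the pair.

**Proposition 3.** *Let $s,t\in\{1,2\}$, and let $\rho$ be a regular node for $(\phi_s,\phi_t)$ that touches at most $r-k-2$ pairs. No sequence of filter steps of order $k$ deletes a member of $W$ that extends $\rho$.*

*Proof.* For $i\ne j$, let $\mathcal P_{ij}$ consist of the cells $P_i$ and $P_j$ and of singletons. We first show that every $\pi\in W$ passes $\mathcal P_{ij}$. Let $b$ be a $\mathcal P_{ij}$-bucket.

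If $b$ contains a proper row, it consists of four proper rows that differ only in $u_i$ and $u_j$. The sum defining $f_s$ contains at least one of these two bits, so $\phi_s(b)=\langle1,1,2,2\rangle$. The same reasoning applies to $\phi_t(\pi b)$. If $b$ contains no proper row, the potential of each of its rows depends only on whether the row is a marker, and $\pi$ preserves markers.

Now let $E$ be the set of members of $W$ that extend $\rho$, and let $U$ be the union of the untouched pairs. Suppose that all of $E$ are still candidates and that $\mathcal P$ is known. For $v,w\in U$, some $\gamma\in W$ maps $v$ to $w$ and fixes all positions outside $U$. If $\pi\in E$, then also $\pi\gamma\in E$. The cell $D$ of $v$ therefore satisfies $\pi D=\pi\gamma D$, which gives $w\in D$. So $U$ lies in a single cell of $\mathcal P$.

A set $K$ with $|K|\le k$ misses two untouched pairs $P_i$ and $P_j$. Then $\mathcal P_{ij}$ refines $\mathcal P^K$, and every member of $E$ passes $\mathcal P^K$. Hence the filter step keeps all of $E$. ∎

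*Proof of Theorem 1.* By Proposition 2, the search must reject, so none of its open nodes is a leaf. Consider a regular node that touches $j<r-k-2$ pairs. It is open by Proposition 3.

If the node selects an address position, or a position in a pair that is already partly matched, it has a regular child that touches the same pairs. Following such children, we reach a node that selects a position in a completely unmatched pair. This node has $2(r-j)$ regular children, each touching $j+1$ pairs. By induction, the number of open nodes is at least
$$\prod_{i=k+3}^{r}2i\;\ge\;\frac{2^r r!}{n^{k+2}}.$$
Finally, $(2^r r!)^2\ge(2r)!\ge n!/n^\ell$, and $2+\ell/2\le\log n$ for $n\ge64$. ∎

DEFT only records which individual positions may be matched. As $W$ is transitive on the $2r$ paired positions, DEFT tries at least $(2r)!$ permutations on these factors. The factor $\phi_1$ is also hard when a canonical form is sought.

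**Corollary 1.** *For $n\ge64$, there is a hypergraph on $n$ vertices with the following property. Every individualisation-refinement algorithm that individualises only vertices, refines by colour passing, and prunes only by automorphisms and by invariants of colour passing visits at least $\sqrt{n!}/n^{1+\log n}$ nodes.*

The hypergraph has exponentially many edges, so the corollary does not change the known bounds for graphs.

## 4 A Bucket Search That Attains the Square Root

We now show that no Boolean construction can increase the exponent in Theorem 1 when the order $k$ is large enough.

**Theorem 2.** *Fix $q\ge2$, let $n$ be sufficiently large, and let $k\ge\sqrt n\log^3 n$. For every factor $\phi_1$, there is an ordering of its positions such that, for every $\phi_2$, a bucket search of order $k$ that follows this ordering decides exchangeability with at most $2^{O(n)}(n!)^{1-1/q}$ nodes.*

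The proof rests on two observations. First, once all but a $1/q$ fraction of every cell is matched, buckets can no longer hide an asymmetry. Second, a position that is distinguished from almost all others contributes a factor of only about $\sqrt n$ to the number of open nodes. The difficulty is that cells split depending on which positions have been matched, and a split may produce a cell with too few matched positions. We avoid this by planning all splits before drawing the positions.

Unless a pair of factors is named, passing refers to $(\phi_1,\phi_1)$ in statements about a single factor. Let $H_t(\mathcal Q)$ be the set of permutations that permute the cells of $\mathcal Q$ and $t$-pass $\mathcal Q$ for $(\phi_1,\phi_1)$. By Proposition 1, $H_t(\mathcal Q)$ is a group.

### 4.1 Counting Open Nodes

For a factor $\phi$ and $S\subseteq[n]$, put $\mathcal O_0=\{[n]\}^S$. Let $\Gamma_j$ be the group of permutations that map each cell of $\mathcal O_j$ onto itself and $k$-pass $\mathcal O_j$ for $(\phi,\phi)$. Let $\mathcal O_{j+1}$ be the partition into the orbits of $\Gamma_j$. The partitions become finer until they stabilise at a partition $\mathcal O(\phi,S)$. Its cells are the orbits of the final group $\Gamma$, which fixes $S$ pointwise.

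**Proposition 4.** *Let $\mathcal O=\mathcal O(\phi_1,S)$ and $G=\{\gamma\in H_k(\mathcal O):\gamma S=S\}$. At an open node with domain $S$, filter steps can delete all candidates that do not $k$-pass $\mathcal O$ for $(\phi_1,\phi_2)$. The number of open nodes with domain $S$ is at most $2^n$ times the number of permutations that $G$ induces on $S$.*

*Proof.* The partition $\mathcal O_0$ is known initially. Suppose that $\mathcal O_j$ is known, and filter with it. Any two surviving candidates $\pi,\pi'$ satisfy $\pi^{-1}\pi'\in\Gamma_j$, so $\mathcal O_{j+1}$ is known. This proves the first claim.

Let $\pi$ be a candidate that survives all these steps, and let $\mathcal O'_j$ and $\Gamma'_j$ be defined from $(\phi_2,\pi S)$. We have $\pi\mathcal O_0=\mathcal O'_0$. If $\pi\mathcal O_j=\mathcal O'_j$, then $\pi\Gamma_j\pi^{-1}=\Gamma'_j$ by Proposition 1, and so $\pi\mathcal O_{j+1}=\mathcal O'_{j+1}$. Hence $\pi\mathcal O=\mathcal O(\phi_2,\pi S)$.

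If two open nodes have the same image, their surviving candidates $\pi,\pi'$ thus satisfy $\pi\mathcal O=\pi'\mathcal O$. It follows that $\pi^{-1}\pi'\in G$. There are at most $2^n$ images. ∎

To bound the induced group, we use a variant of the argument of Bochert (1889). Given a permutation group, join two points if some $3$-cycle of the group moves both. A *clump* is a connected component with more than one point. Since $3$-cycles with connected supports generate an alternating group, the group contains all even permutations of each clump.

**Proposition 5.** *A permutation group on $B\subseteq[n]$ whose clumps have size at most $n^{1/6}$ has at most $n^{|B|/2}$ elements.*

### 4.2 Separating Positions

**Definition 5 (Separation Cost).** For a partition $\mathcal Q$ and positions $v,w$, let $\delta_{\mathcal Q}(v,w)$ be the least size of a set $K$ such that the transposition $(v\,w)$ fails $\mathcal Q^{K\cup\{v,w\}}$. If there is no such set, in particular if $v=w$, put $\delta_{\mathcal Q}(v,w)=n$.

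**Proposition 6.** *The separation cost has the following properties.*

*(a) Refining $\mathcal Q$ does not increase it. Splitting off one position lowers it by at most one.*

*(b) $\delta_{\mathcal Q}(u,w)\ge\min\{\delta_{\mathcal Q}(u,v),\delta_{\mathcal Q}(v,w)\}-1$.*

*(c) If $\gamma\in H_k(\mathcal Q)$, $t<k$, and $\delta_{\mathcal Q}(v,w)\ge t$, then $\delta_{\mathcal Q}(\gamma v,\gamma w)\ge t$.*

*(d) If $v$ and $w$ share a cell and $\delta_{\mathcal Q}(v,w)>t$, then $(v\,w)\in H_t(\mathcal Q)$.*

The next proposition explains the exponent $1-1/q$.

**Proposition 7.** *Let $\mathcal D$ be a partition and $T\subseteq[n]$. Suppose that every cell $D$ satisfies $|D\setminus T|\le|D|/q$, and that $\delta_{\mathcal D^T}(v,w)>0$ for all $v,w\in D$. Then $\phi_1$ is constant on every $\mathcal D$-bucket.*

*Proof.* Let $F(x)$ be the distribution of potentials in the $\mathcal D^T$-bucket of $x$. Let $F_w(x)$ be their distribution in the $\mathcal D^{T\cup\{w\}}$-bucket of $x$. We claim that $F_w=F$. This is trivial for $w\in T$, so let $w\in U=D\setminus T$ for a cell $D$.

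Fix a $\mathcal D^T$-bucket $b$, a value $c$, and a potential. Let $M$ be the number of rows of $b$ with this potential, and let $M_w$ count those among them with $x_w=c$. For $w'\in U$, the transposition $(w\,w')$ passes $\mathcal D^{T\cup\{w\}}$, so $M_w=M_{w'}$. Every row of $b$ has the same number $\kappa$ of entries $c$ in $U$. Summing over $U$ gives $M_w=M\kappa/|U|$. The factor $\kappa/|U|$ does not depend on the potential, which proves the claim.

Now let $v,w\in D$. If neither lies in $T$, then $F$ is invariant under $(v\,w)$ by definition. If $v\in T$, then $(v\,w)$ passes $\mathcal D^{T\cup\{w\}}$ and permutes its cells, so it leaves $F_w=F$ invariant. Hence $F$ is constant on every $\mathcal D$-bucket.

In any row, some value occurs at least $|D|/q$ times in $D$. Therefore, every $\mathcal D$-bucket contains a row $x$ that is constant on each set $D\setminus T$. This row is alone in its $\mathcal D^T$-bucket, so $F(x)$ is concentrated on $\phi_1(x)$. Every row $y$ in the $\mathcal D$-bucket of $x$ has $F(y)=F(x)$, and thus $\phi_1(y)=\phi_1(x)$. ∎

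### 4.3 Planning the Ordering

Put
$$L=\lceil\log n\rceil,\qquad \Delta=\lceil\sqrt n\log n\rceil,\qquad m=\lceil\log^4 n\rceil,\qquad p=1-\frac1q+\frac1{\log n}.$$
For large $n$, we have $p<1$, $q<m\le n^{1/6}$, and $(3L+6)\Delta<\min\{k,n\}$. Let $R$ contain each position independently with probability $p$.

A *state* is a pair $(\mathcal D,A)$ consisting of a partition and a set of positions. In a given state, define
$$\bar\delta(v,w)=\mathbb E_R\big[\delta_{\mathcal D^{R\cup A}}(v,w)\big].$$
Call $w$ an *$i$-partner* of $v$ if $\bar\delta(v,w)\ge3i\Delta$. Let $B_i$ be the set of positions with fewer than $m$ $i$-partners, so that $B_1\subseteq B_2\subseteq\cdots$. Algorithm 1 generates a sequence of states.

> **Algorithm 1: Planning**
>
> **Input:** A factor $\phi_1$. **Output:** The sequence of states visited.
>
> 1. Set $\mathcal D\gets\{[n]\}$ and $A\gets\emptyset$.
> 2. While $B_2\not\subseteq A$ in the current state, add one position of $B_2\setminus A$ to $A$.
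> 3. Let $\mathcal D'$ consist of the connected components of the graph of $1$-partners.
> 4. If $\mathcal D'=\mathcal D$, stop. Otherwise, set $\mathcal D\gets\mathcal D'$ and go to line 2.

By induction and Proposition 6(a), $\bar\delta$ never increases and $\mathcal D'$ always refines $\mathcal D$. So there are at most $2n$ states, and $A\subseteq B_2$ holds in each of them. The states depend only on expectations and not on the outcome of $R$.

**Proposition 8.** *There are sets $R,Z\subseteq[n]$ with $|R|\le pn+\Delta$ and $|Z|\le2n/\log n$ such that, in every state of Algorithm 1 and for all $i\le L+2$:*

*(a) $|\delta_{\mathcal D^{R\cup A}}(v,w)-\bar\delta(v,w)|\le\Delta$ for all $v,w$;*

*(b) $|D\setminus R|\le|D|/q$ for every cell $D$ with $|D|\ge m$;*

*(c) $|R\setminus B_i|\le p(n-|B_i|)+\Delta$;*

*(d) every position outside $B_i$ has an $i$-partner in $Z$.*

*Proof.* Draw $R$ as above, and let $Z$ contain each position independently with probability $1/\log n$. We use the inequality of McDiarmid (1989): if a function of $s$ independent variables changes by at most one when a single variable changes, then it deviates from its mean by more than $\lambda$ with probability at most $2e^{-2\lambda^2/s}$.

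By Proposition 6(a), the inequality applies to (a). We take $\lambda=\Delta$ for (a), for (c), and for the two size bounds. We take $s=|D|$ and $\lambda=|D|/\log n$ for (b). Each condition fails with probability at most $2e^{-2\log^2 n}$. Each condition in (d) fails with probability at most $e^{-m/\log n}$. There are polynomially many conditions, so a union bound completes the proof. ∎

We fix such sets $R$ and $Z$. The search first matches $R\cup Z$. It then matches the remaining positions of $A$ in the order in which Algorithm 1 adds them. It stops at closed nodes.

### 4.4 Size of the Search

Fix a state $(\mathcal D,A)$ of Algorithm 1, and put
$$T=R\cup A,\qquad S=T\cup Z,\qquad \mathcal Q=\mathcal D^T,\qquad \mathcal O=\mathcal O(\phi_1,S).$$
Let $\mathcal D_0,\dots,\mathcal D_s=\mathcal D$ be the partitions visited so far. Let $(\mathcal D_j,A_j)$ be the state from which $\mathcal D_{j+1}$ was computed. Put $T^-=R\cup A_{s-1}$, or $T^-=R$ if $s=0$. Call $\gamma\in H_k(\mathcal O)$ *anchored* if $\gamma T^-=T^-$ and $\gamma$ fixes $Z$ pointwise.

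We first show that the search recovers the planned partition.

**Proposition 9.** *The partition $\mathcal O$ refines $\mathcal Q$. Every anchored $\gamma$ with $\gamma T=T$ lies in $H_k(\mathcal Q)$ and maps $D\setminus T$ onto itself for each $D\in\mathcal D$.*

*Proof.* We prove by induction on $j\le s$ that $\mathcal O$ refines $\mathcal D_j$, and that every anchored $\gamma$ preserves $D\setminus T^-$ for each $D\in\mathcal D_j$. This is clear for $j=0$.

Assume it for some $j<s$, and write $\mathcal P=\mathcal D_j^{T^-}$. As $T^-\subseteq S$, the partition $\mathcal O$ refines $\mathcal P$. Hence every anchored $\gamma$ lies in $H_k(\mathcal P)$.

Let $v\notin T^-$. In the state $(\mathcal D_{s-1},A_{s-1})$, we have $B_2\subseteq A_{s-1}$, so $v$ has a $2$-partner $z\in Z$ in that state. Propositions 8(a) and 6(a) give $\delta_{\mathcal P}(v,z)\ge5\Delta$. Since $\gamma z=z$, Proposition 6(c) gives $\delta_{\mathcal P}(\gamma v,z)\ge5\Delta$.

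The partition $\mathcal P$ refines $\mathcal D_j^{R\cup A_j}$. By Propositions 6(a) and 8(a) again, both $v$ and $\gamma v$ are $1$-partners of $z$ in the state $(\mathcal D_j,A_j)$. They therefore share a cell of $\mathcal D_{j+1}$.

All members of $\Gamma$ are anchored and fix $T^-$ pointwise, and the cells of $\mathcal O$ are the orbits of $\Gamma$. So $\mathcal O$ refines $\mathcal D_{j+1}$, which completes the induction. The proposition follows from the case $j=s$ and $T^-\subseteq T\subseteq S$. ∎

**Proposition 10.** *There are at most $2^{O(n)}n^{pn}$ open nodes with domain $S$.*

*Proof.* Choose $i\in\{2,\dots,L+1\}$ with $|B_{i+1}\setminus B_i|\le n/L$. Put
$$B=B_i,\qquad Y=Z\cup(R\setminus B)\cup(B_{i+1}\setminus B).$$
Then $S\subseteq B\cup Y$, because $A\subseteq B_2\subseteq B$. Let $G$ be the group from Proposition 4. Let $G'$ be its subgroup that preserves the three sets $T^-$, $T$, and $B$ and fixes $Y$ pointwise. The index of $G'$ is at most $8^n n^{|Y|}$. Let $G^*$ be the group that $G'$ induces on $B$, extended by the identity outside $B$. By Proposition 4, the number of open nodes is at most
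$$16^n\,n^{|Y|}\,|G^*|.\tag{1}$$

Put $t=(3i+2)\Delta-2$. We show that $G^*\subseteq H_t(\mathcal Q)$. Write $\gamma\in G'$ as $\sigma\tau$, where $\tau$ moves only positions in $B$ and $\sigma$ moves only positions outside $B$. By Proposition 9, $\gamma\in H_k(\mathcal Q)$.

A position $v$ moved by $\sigma$ lies outside $B\cup Y$, and hence outside $B_{i+1}$ and $T$. It has an $(i+1)$-partner $z\in Z$, so $\delta_{\mathcal Q}(v,z)\ge t+2$. Proposition 6(c) gives $\delta_{\mathcal Q}(\gamma v,z)\ge t+2$, and Proposition 6(b) gives $\delta_{\mathcal Q}(v,\gamma v)>t$. By Proposition 9, $v$ and $\gamma v$ share a cell of $\mathcal Q$. Thus $(v\ \gamma v)\in H_t(\mathcal Q)$ by Proposition 6(d). As $\sigma$ is a product of such transpositions, both $\sigma$ and $\tau=\sigma^{-1}\gamma$ lie in $H_t(\mathcal Q)$.

Next, suppose that $G^*$ has a clump $C$ with $|C|\ge m$. Let $v,w\in C$ be distinct, and choose $C'\subseteq C$ of size $q+1$ containing both. Let $|K|<t-q$ and $X=K\cup C'$. Every even permutation of $C'$ lies in $H_t(\mathcal Q)$ and so passes $\mathcal Q^X$.

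All rows of a $\mathcal Q^X$-bucket $b$ agree on $C'$, and two positions of $C'$ carry the same value. The transposition $\theta$ of these two positions fixes $b$. Therefore $(v\,w)b=(v\,w)\theta b$, where $(v\,w)\theta$ is even. It follows that $(v\,w)$ passes $\mathcal Q^X$. Hence $\delta_{\mathcal Q}(v,w)\ge t-q$, and
$$\bar\delta(v,w)\ge t-q-\Delta\ge3i\Delta.$$
So all members of $C$ are $i$-partners of $v$, which contradicts $v\in B_i$.

All clumps thus have size less than $m\le n^{1/6}$, and Proposition 5 gives $|G^*|\le n^{|B|/2}$. By Proposition 8 and $p\ge1/2$,
$$|Y|+\frac{|B|}2\le p(n-|B|)+\frac{|B|}2+\frac{3n}{\log n}+\Delta\le pn+O\!\left(\frac n{\log n}\right).$$
Substituting into (1) proves the claim. ∎

*Proof of Theorem 2.* Up to depth $|R\cup Z|$, each level has at most $n^{|R\cup Z|}=2^{O(n)}n^{pn}$ nodes. Every later domain is the set $S$ of some state, so Proposition 10 bounds the number of its open nodes. Each open node has at most $n$ children. Since $n^{pn}=2^n n^{(1-1/q)n}$ and $n^n\le e^n n!$, the search has the claimed size.

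It remains to show that the search reaches a decision. Consider the final state. Any two positions in a cell of $\mathcal D$ are joined by a path of at most $n$ steps, each with $\delta_{\mathcal Q}\ge2\Delta$. Repeatedly halving the path with Proposition 6(b) shows that the endpoints have $\delta_{\mathcal Q}\ge2\Delta-L>0$.

A cell $D\subseteq A$ has $D\setminus T=\emptyset$. Any other cell contains a position outside $B_2$, together with its at least $m$ partners. Proposition 8(b) then gives $|D\setminus T|\le|D|/q$. By Proposition 7, $\phi_1$ is constant on every $\mathcal D$-bucket, so every permutation that passes $\mathcal D$ for $(\phi_1,\phi_2)$ is a witness.

If some node at the final depth is open, Propositions 4 and 9 yield such a permutation, and the search accepts. Otherwise, all leaves are closed and the search rejects. ∎

Theorems 1 and 2 together determine the worst case for Boolean factors.

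**Corollary 2.** *Let $\sqrt n\log^3 n\le k\le n/\log n$. The maximum, over all pairs of factors with $n$ Boolean arguments, of the size of a smallest bucket search of order $k$ lies between $2^{-O(n)}\sqrt{n!}$ and $2^{O(n)}\sqrt{n!}$.*

## 5 Conclusion

For Boolean factors, buckets with sufficient look-ahead reduce the worst-case search from $n!$ to about $\sqrt{n!}$ nodes. No bucket search of order $o(n)$ achieves a smaller exponent, however it selects its arguments. A polynomial guarantee therefore needs an operation outside this model, such as branching on sets of arguments, comparing individual rows as sensitivity signatures do (Zhang et al. 2021), or the group-theoretic method of Luks.

Two gaps remain. Our upper bound requires $k\ge\sqrt n\log^3 n$, so the exponent may be larger for constant $k$. For ranges of size $q\ge3$, our results only place the exponent between $1/2$ and $1-1/q$.

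## A Missing Proofs

*Proof of Corollary 1.* Take the factor $\phi_1$ of Section 3.2 with $q=2$, and let the edges be its rows with potential $2$. By Proposition 2, there is no non-trivial automorphism.

Suppose that positions from $j\le r-3$ different pairs have been individualised. Through the markers, colour passing gives individual colours to all address positions and to both positions of every touched pair. By Proposition 3 with $k=1$ and Example 3, all remaining positions keep a common colour. The algorithm must branch on this class, which creates $2(r-j)$ children.

Any two nodes at depth $j$ are related by a regular map. By Proposition 3 and Example 3 again, colour passing has the same outcome at both, so no invariant distinguishes them. All $\prod_{i=4}^r2i$ nodes at depth $r-3$ are therefore visited. This is the product in the proof of Theorem 1 for $k=1$. ∎

*Proof of Proposition 5.* Let $B'$ be the union of the clumps and $B''=B\setminus B'$. The group permutes the clumps, of which there are at most $|B'|/3$. It thus induces at most $n^{|B'|/3}(n^{1/6})^{|B'|}=n^{|B'|/2}$ permutations on $B'$.

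The subgroup fixing $B'$ pointwise acts faithfully on $B''$ and contains no $3$-cycle. Let $J\subseteq B''$ be a smallest set whose pointwise stabiliser in this subgroup is trivial. Suppose that $|J|>|B''|/2$. Then some non-trivial element $g$ of the subgroup fixes $B''\setminus J$ pointwise. Let $w\in J$ be moved by $g$. Some non-trivial element $h$ of the subgroup fixes $J\setminus\{w\}$ pointwise, and $h$ must move $w$.

The supports of $g$ and $h$ meet exactly in $w$, so their commutator is a $3$-cycle, a contradiction. Hence $|J|\le|B''|/2$, and the subgroup has at most $n^{|B''|/2}$ elements. ∎

*Proof of Proposition 6.* (a) The first claim follows from Proposition 1(a). For the second, add the position that was split off to $K$.

(b) We may assume that $u,v,w$ are distinct. Let $|K|+1$ be less than the minimum, and put $X=K\cup\{u,v,w\}$. Then $(u\,v)$ and $(v\,w)$ lie in the group $H_0(\mathcal Q^X)$. So does $(u\,w)$, which therefore passes $\mathcal Q^{K\cup\{u,w\}}$.

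(c) Let $|K|<t$ and $X=K\cup\{v,w\}$, so that $|X|\le k$. Both $\gamma$ and $(v\,w)$ pass $\mathcal Q^X$. The former maps this partition to $\mathcal Q^{\gamma X}$, and the latter maps it to itself. By Proposition 1(b), $\gamma(v\,w)\gamma^{-1}=(\gamma v\ \gamma w)$ passes $\mathcal Q^{\gamma X}$. As $K$ varies, $\gamma K$ ranges over all sets of size less than $t$.

(d) The transposition preserves every cell of $\mathcal Q$. For $|K|\le t$, it passes $\mathcal Q^{K\cup\{v,w\}}$ and hence $\mathcal Q^K$. ∎
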